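\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=25mm]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\newenvironment{proof}{\medskip\noindent{\scshape Proof:}}{\quad$\Box$\medskip}

\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cut}{\mathrm{cut}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\agw}{\alpha_{\mathrm{GW}}}

\title{\bfseries Quantum Relaxations for MaxCut: Beyond the Goemans--Williamson Ratio at Every Compression Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}
{\bfseries Abstract:}
A quantum relaxation maps a maximum cut instance with $N$ vertices to a Hamiltonian on $N/r$ qubits, and rounds any state whose energy reaches the optimal cut value.
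For $r=1.5$, Teramoto, Raymond, Wakakuwa, and Imai obtained the approximation ratio $13/18\approx0.722$ with a $4$-local Hamiltonian, and they conjectured the ratio $\frac12(1+r^{-2})$ for general quantum random access codes.
Under the same energy assumption and at the same compression ratio, we obtain every ratio below $59/60\approx0.983$ with a $3$-local Hamiltonian.
The construction applies to all weighted graphs, including dense ones, and it exceeds the Goemans--Williamson ratio for every constant $r$.
We also determine the optimal trade-off when the rounding is a measurement that does not depend on the edges, as in the earlier work.
It is $\frac12(1+(1-2\theta)^2)$, where $\theta$ has binary entropy $1-1/r$.
This value is $0.8845\ldots$ for $r=1.5$ and exceeds the conjectured one for every $r>1$.
\end{quote}

\section{Introduction}
\subsection{Backgrounds}
The standard Hamiltonian for the maximum cut problem (MaxCut) spends one qubit on each vertex.
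Fuller et al.~\cite{fuller} reduced this cost with quantum random access codes (QRACs)~\cite{antv}.
Their method, Quantum Random Access Optimization, builds a smaller Hamiltonian whose largest eigenvalue is at least the optimal cut value $\OPT$.
Any state of energy at least $\OPT$ can then be measured to produce a cut.
The expected approximation ratio is $5/9$ with three vertices per qubit and $5/8$ with two.

Teramoto, Raymond, Wakakuwa, and Imai~\cite{trwi} placed three vertices on two qubits and proved the ratio $13/18$.
All three values equal $\frac12(1+r^{-2})$, where $r$ is the bit-to-qubit compression ratio, and they conjectured this formula for general QRACs.
These relaxations require adjacent vertices to be stored separately, so their compression can disappear on dense graphs.
A second relaxation in~\cite{trwi} keeps $r=2$ on every graph, but its guarantee does not always exceed $1/2$.

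Later work has clarified the codes and the energy assumption.
Optimal codes that save one or two qubits are studied in~\cite{suzuki,tanjafar}, and classical and quantum codes are compared in~\cite{kondo,liu}.
Hadfield studied the cost of reading out compressed encodings~\cite{hadfield1}, and proved that efficiently reaching energy $\OPT$ in the relaxations of Fuller et al.\ would imply $\mathrm{NP}\subseteq\mathrm{BQP}$~\cite{hadfield2}.
Thus the energy assumption is a strong one.
Nevertheless, the worst-case ratios derived from it have, to our knowledge, remained those above.
They are all below the ratio $\agw\approx0.87856$ that Goemans and Williamson~\cite{gw} achieve with no quantum state at all.

\subsection{Our Results}
We improve the approximation ratio in two settings:
$(i)$ the rounding may use the graph, and
$(ii)$ the rounding is a fixed measurement, as in~\cite{fuller,trwi}.

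For $(i)$, we construct $3$-local relaxations with any constant compression ratio $r>1$ and any approximation ratio below
\begin{equation}
 \alpha_{\mathrm{loc}}(r):=\max\left\{1-0.15\left(1-\frac1r\right)^2,\ \agw+\frac{1-\agw}{r^2}\right\}
 \label{eq:aloc}
\end{equation}
(Theorem~\ref{thm:main}).
At $r=1.5$ this replaces $0.722$ by $0.983$, lowers the locality from four to three, and removes the restriction on dense graphs.
For every $r$ it exceeds $\agw$.
The Hamiltonian has $O(N)$ terms, its total interaction strength is proportional to the total edge weight, and the rounding consumes one copy of the state.

The two expressions in \eqref{eq:aloc} come from the work of Cohen-Addad, d'Orsi, Gupta, Lee, and Panigrahi on MaxCut with partial predictions~\cite{cdglp}.
They are given a random fraction of an optimal cut and complete it by a semidefinite program (SDP).
It is natural to store the revealed bits in qubits.
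However, the Hamiltonian must then score these bits by the value of a global SDP, and it has almost no spare qubits with which to do so.
Our contribution is to overcome this in two steps.
First, on a sparse graph, a constant number of local updates, guided by $\varepsilon N$ advice bits, produces an SDP solution nearly as good as the optimal cut.
Second, a sum of $O(N)$ functions of boundedly many bits can be approximated by the top eigenvalue of a $3$-local Hamiltonian with only $\varepsilon N$ ancillas.

The first step uses the first- and second-order analysis familiar from the Burer--Monteiro method~\cite{bm,mmmo}.
Local algorithms for SDPs on random graphs, also with revealed labels, were studied by Fan and Montanari~\cite{fm}.
The second step uses the projection lemma of Kempe, Kitaev, and Regev~\cite{kkr}.
Its closest precedent is the size-preserving circuit-to-Hamiltonian construction of Chia, Hasegawa, Le Gall, and Shen~\cite{chls}, which also obtains low locality with few ancillas.

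For $(ii)$, let $h$ be the binary entropy function and define $\theta_r\in(0,\frac12)$ by $h(\theta_r)=1-1/r$.
We prove that the supremum of the achievable ratios is exactly
\begin{equation}
 \alpha_{\mathrm{fix}}(r):=\frac12\left(1+(1-2\theta_r)^2\right)
 \label{eq:afix}
\end{equation}
(Theorems~\ref{thm:fix} and~\ref{thm:converse}).
This disproves the conjecture of~\cite{trwi}.
The rate is that of the covering-code construction of Ambainis et al.~\cite{antv} and of Nayak's bound~\cite{nayak}.
We additionally make the code reproduce products of two bits exactly, so that adjacent vertices may share a block.

Both results use new Hamiltonians, and their constants are large.
As in~\cite{fuller,trwi}, the relaxed state is assumed to be given, and we make no claim that it can be prepared efficiently.

\section{Preliminaries}
\subsection{Quantum Relaxations}
Let $G=(V,E,w)$ have $N$ vertices and positive edge weights of total $W$.
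For $x\in\{\pm1\}^V$ let
\[
 \cut_G(x):=\frac12\sum_{ij\in E}w_{ij}(1-x_ix_j),\qquad \OPT:=\max_x\cut_G(x).
\]
We have $W/2\le\OPT\le W$.
A Hamiltonian is \emph{$k$-local} if it is a sum of terms that each act on at most $k$ qubits.

\begin{defn}\label{def:relax}
A quantum relaxation with compression ratio $r$ and approximation ratio $\alpha$ consists of a polynomial-time map from graphs to Hamiltonians $H$ and a polynomial-time rounding algorithm such that:
\begin{enumerate}
 \item[(a)] $H$ acts on at most $N/r$ qubits whenever $N$ is larger than a constant;
 \item[(b)] $\lmax(H)\ge\OPT$;
 \item[(c)] from one copy of any state $\rho$ with $\Tr[H\rho]\ge\OPT$, the rounding produces $y\in\{\pm1\}^V$ with $\E[\cut_G(y)]\ge\alpha\,\OPT$.
\end{enumerate}
\end{defn}

Condition (b) ensures that the states in (c) exist.
An $(m,n)$-QRAC encodes $m$ bits into $n$ qubits so that any one chosen bit can be recovered with probability greater than $1/2$.
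The result that we improve is the following.

\begin{thm}[{\cite[Theorem 10]{trwi}}]
The $4$-local Hamiltonian built from the $(3,2)$-QRAC satisfies (b) and (c) with $\alpha=13/18$.
It uses two qubits for each part of a partition of $V$ into independent sets of size at most three.
\end{thm}

\subsection{Sparsification and Vector Rounding}
We use three published results.

\begin{thm}[Batson, Spielman, and Srivastava~\cite{bss}]\label{thm:bss}
For every $\varepsilon\in(0,1)$, one can compute in deterministic polynomial time a reweighted subgraph $G'$ of $G$ with $O(N/\varepsilon^2)$ edges such that
$(1-\varepsilon)\cut_G(x)\le\cut_{G'}(x)\le\cut_G(x)$ for all $x$.
\end{thm}

Let $v_0$ and $v_i$ $(i\in V)$ be real unit vectors, and put $\mu_i:=\ip{v_0}{v_i}$.

\begin{thm}[Goemans and Williamson~\cite{gw}]\label{thm:gw}
A random hyperplane through the origin separates $v_i$ and $v_j$ with probability at least $\agw(1-\ip{v_i}{v_j})/2$.
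\end{thm}

The \emph{bias-preserving rounding} draws one standard Gaussian vector.
It sets $y_i=1$ if the inner product of this vector with the normalization of $v_i-\mu_iv_0$ is below the $(1+\mu_i)/2$ quantile of the standard normal law, and $y_i=-1$ otherwise.
If $\mu_i=\pm1$, it sets $y_i=\mu_i$.
In all cases $\E[y_i]=\mu_i$.

\begin{thm}[{Raghavendra and Tan~\cite[Section 5]{rt}}]\label{thm:rt}
Suppose that $\mu_i$, $\mu_j$, and $\ip{v_i}{v_j}$ are the two means and the product moment of a distribution on $\{\pm1\}^2$, that is,
\begin{equation}
 |\mu_i+\mu_j|-1\le\ip{v_i}{v_j}\le1-|\mu_i-\mu_j|.
 \label{eq:triangle}
\end{equation}
Then the bias-preserving rounding has $\Pr[y_i\ne y_j]\ge0.85\,(1-\ip{v_i}{v_j})/2$.
\end{thm}

The published proof of the constant $0.85$ is computer-assisted.
Remark~\ref{rem:elementary} gives a version of our result that does not need it.

We now put these roundings in a form without constraints.
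Suppose that a set $U\subseteq V$ of vertices is \emph{free} and that every other vertex $i$ is \emph{pinned} to a sign $\sigma_i$.
A \emph{configuration} $v$ is a family of unit vectors with $v_i=\sigma_iv_0$ for $i\notin U$.
For an edge $e=ij$ let $\chi_e(v):=(\mu_i,\mu_j,\ip{v_i}{v_j})\in[-1,1]^3$, and define
\[
 \psi_0(s_1,s_2,s_3):=\min\left\{\frac{1-s_3}2,\ 1-\frac{s_1+s_2}2,\ 1+\frac{s_1+s_2}2\right\}.
\]
On $[-1,1]^3$ this function takes values in $[0,1]$.
For signs $x_i,x_j$, the value $\psi_0(x_i,x_j,x_ix_j)$ is the indicator of $x_i\ne x_j$.
Let $\kappa=(\kappa_0,\kappa_1,\kappa_2)$ be one of the triples
\begin{equation}
 (1,\ 1,\ 0.85),\qquad(1,\ \agw,\ \agw),
 \label{eq:kappa}
\end{equation}
and write $\kappa_e:=\kappa_\ell$ if $e$ has $\ell$ free endpoints.

\begin{lem}\label{lem:round}
For either triple, every configuration can be rounded in polynomial time so that each edge $e$ is cut with probability at least $\kappa_e\psi_0(\chi_e(v))$.
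\end{lem}
\begin{proof}
Write $e=ij$ and $c=\ip{v_i}{v_j}$.
For the second triple, use Theorem~\ref{thm:gw} and note that an edge with two pinned endpoints is cut with probability exactly $(1-c)/2$.

For the first triple, use the bias-preserving rounding.
If $v_i$ or $v_j$ is $\pm v_0$, the edge is cut with probability exactly $(1-c)/2$.
Suppose that neither is.
If \eqref{eq:triangle} holds, apply Theorem~\ref{thm:rt}.
If $c$ exceeds the upper bound in \eqref{eq:triangle}, then $\Pr[y_i\ne y_j]\ge|\mu_i-\mu_j|/2\ge(1-c)/2$.
Finally, for fixed $\mu_i,\mu_j$, the probability is nonincreasing in $c$ by Slepian's inequality for two Gaussians.
If $c$ is below the lower bound, we may therefore apply Theorem~\ref{thm:rt} at that bound, which gives $0.85(1-|\mu_i+\mu_j|/2)$.
\end{proof}

\section{Improved Quantum Relaxations}
\subsection{Local Updates with Short Advice}\label{sec:local}
In this subsection we fix $\varepsilon\in(0,\frac12)$, a triple $\kappa$, and a graph of total weight $1$ with a free set $U$ and pinned signs.
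Let $d_i$ be the weighted degree of $i$, so that $\sum_id_i=2$.
Isolated vertices play no role and are left out of $U$.
All constants below depend only on $\varepsilon$.

If $l_1,l_2,l_3$ are the three affine functions in the definition of $\psi_0$, put
\[
 \psi:=-\frac\varepsilon2\ln\sum_{k=1}^3e^{-2l_k/\varepsilon},\qquad
 \Psi(v):=\sum_ew_e\kappa_e\,\psi(\chi_e(v)).
\]
The function $\psi$ is smooth and concave, satisfies $\psi_0-\varepsilon\le\psi\le\psi_0$, and has first partial derivatives of absolute value at most $1/2$.
In particular $-\varepsilon\le\Psi\le1$.
For a cut $x$ that agrees with the pinned signs, $\Psi(x)$ denotes the value of the configuration $v_i=x_iv_0$.
Our aim is to reach $\Psi(x)-\varepsilon$ by a constant number of local updates.

Given a configuration $v$, replace $\psi$ on each edge $e$ by its tangent plane at $\chi_e(v)$.
This gives a function of configurations $v'$ of the form
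\[
 \mathcal L(v')=\mathrm{const}+\sum_{i\in U}b_i\ip{v_0}{v'_i}+\sum_{i,j\in U}C_{ij}\ip{v'_i}{v'_j}.
\]
Here $|b_i|\le d_i$, and $C$ is symmetric and supported on the edges, with $|C_{ij}|\le w_{ij}/4$.
From now on, sums over vertices run over $U$.
Define
\[
 \lambda_i:=\frac12\Big\langle b_iv_0+2\sum_jC_{ij}v_j,\ v_i\Big\rangle,\qquad
 M:=C-\mathrm{diag}(\lambda_i),\qquad
 g_i:=b_iv_0+2\sum_jM_{ij}v_j.
\]
Then $g_i\perp v_i$, $\|g_i\|\le2d_i$, and $\sum_j|M_{ij}|\le2d_i$.
Replacing $C$ by $M$ changes $\mathcal L$ only by a constant, because all vectors have unit length.
Hence, with $\delta_i:=v_i'-v_i$,
\begin{equation}
 \mathcal L(v')-\mathcal L(v)=\sum_i\ip{g_i}{\delta_i}+\sum_{i,j}M_{ij}\ip{\delta_i}{\delta_j}.
 \label{eq:expand}
\end{equation}
Given vectors $u_i\perp v_i$ with $\|u_i\|\le1$, a \emph{step of size $t\in(0,1]$ along $u$} replaces each free vector by
\[
 v_i':=\sqrt{1-t^2\|u_i\|^2}\;v_i+tu_i.
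\]

\begin{lem}\label{lem:step}
There is a constant $K\ge1$ for which the following hold.
\begin{enumerate}
 \item[(a)] Every step satisfies $\Psi(v')-\Psi(v)\ge t\sum_i\ip{g_i}{u_i}-Kt^2$.
 \item[(b)] If every $u_i$ is orthogonal to $v_0$ and to all $v_j$, then $\Psi(v')-\Psi(v)\ge t^2\sum_{i,j}M_{ij}\ip{u_i}{u_j}-Kt^4$.
 \item[(c)] If $x$ agrees with the pinned signs and $a:=(x_i-\mu_i)_{i\in U}$, then $\Psi(x)-\Psi(v)\le a^{\top}Ma+3\sum_i\|g_i\|$.
\end{enumerate}
\end{lem}
\begin{proof}
By Taylor's theorem, $\Psi(v')-\Psi(v)$ differs from \eqref{eq:expand} by $O(\max_e\|\chi_e(v')-\chi_e(v)\|^2)$.
In a step we have $\delta_i=tu_i-s_iv_i$ with $0\le s_i\le t^2$, so $\ip{g_i}{\delta_i}=t\ip{g_i}{u_i}$.
Since $\|\delta_i\|\le2t$ and $\sum_{i,j}|M_{ij}|\le4$, part (a) follows.
In part (b) we have $\ip{g_i}{u_i}=0$ and $\ip{\delta_i}{\delta_j}=t^2\ip{u_i}{u_j}+O(t^4)$, and every $\chi_e$ changes by $O(t^2)$.
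This proves (b).

For (c), concavity bounds $\Psi(x)-\Psi(v)$ by \eqref{eq:expand} with $\delta_i=a_iv_0-v_i^\perp$, where $v_i^\perp:=v_i-\mu_iv_0$.
The first sum is at most $2\sum_i\|g_i\|$.
The second equals
\[
 a^\top Ma+\sum_{i,j}M_{ij}\ip{v_i^\perp}{v_j^\perp}
 =a^\top Ma+\frac12\sum_i\ip{g_i}{v_i^\perp}
 \le a^\top Ma+\frac12\sum_i\|g_i\|.
\]
\end{proof}

When the gradient is small and the value is still too low, part (c) shows that $M$ has a substantially positive direction.
We must find one locally.
If the positive eigenspace is large, a polynomial in the normalized matrix yields progress without any advice.
If it is small, the same polynomial removes the noise from a very sparse sample of $x$.
In the second case the progress must not depend on how sparse the sample is, and the order in which we choose the constants ensures this.

Equip $\R^U$ with the inner product $\ip f{f'}_d:=\sum_id_if_if'_i$ and its norm $\|\cdot\|_d$.
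The matrix $T:=\mathrm{diag}(d_i)^{-1}M$ is self-adjoint for this inner product, and $\ip f{Tf}_d=f^\top Mf$.
Its absolute row sums are at most $2$, so its spectrum lies in $[-2,2]$.
For a polynomial $p(\lambda)=\sum_kc_k\lambda^k$ let $|p|_*:=1+\sum_k2^k|c_k|$.
This number bounds the absolute row sums of $p(T)$.
We choose the constants as follows.
\begin{enumerate}
 \item Put $\gamma:=\varepsilon/64$. Fix a continuous $\varphi:[-2,2]\to[0,1]$ that is $0$ on $[-2,\gamma]$ and $1$ on $[2\gamma,2]$. Fix a polynomial $p_0$ with $|p_0-\varphi|\le\gamma/12$ on $[-2,2]$, and put $B:=2|p_0|_*$.
 \item Put $A_1:=\varepsilon^2/144$, $A_2:=2\gamma/B^2$, and $J:=\lceil8K/A_2^2\rceil$.
 \item Fix a power of two $q$ with $J\log_2(2q)/q\le\varepsilon$.
 \item Put $\beta:=\sqrt{\gamma^3/(192q)}\le\gamma/12$. Fix a polynomial $p$ with $|p-\varphi|\le\beta$ on $[-2,2]$.
 \item Put $A_3:=\gamma^3/(32q|p|_*^2)$ and $L:=\lceil8K/\min\{A_1,A_2,A_3\}^2\rceil$.
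\end{enumerate}

Divide $V$ into fixed groups of size $q$, filling the last group with dummy vertices.
A \emph{sample word} names one position and one sign in each group, using $\log_2(2q)$ bits per group.
It defines a vector that equals $q$ times the named sign at each named position and is zero elsewhere.
We write $\xi$ for the restriction of this vector to $U$.

The procedure starts from $v_i=v_0$ for $i\in U$ and runs for $L$ rounds.
In each round a new orthogonal copy of $\R^V$ is added to the ambient space.
The round either does nothing or makes one of three moves, with $g$, $T$, and $\mu$ computed from the current configuration.
\begin{itemize}
 \item \emph{Move 1.} Take $u_i=g_i/(2d_i)$ and $t=A_1/(2K)$.
 \item \emph{Move 2.} Read the next unused sample word. Let $f$ be the vector $p(T)(\xi-\mu)$ with each entry clipped to $[-B,B]$. Take $u_i$ to be $f_i/B$ times the first basis vector of the new copy, and $t^2=A_2/(2K)$.
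 \item \emph{Move 3.} Take $u_i$ to be the $i$-th row of $p(T)/|p|_*$, placed in the new copy, and $t^2=A_3/(2K)$.
\end{itemize}
An \emph{advice string} consists of the $L$ choices of move and $J$ sample words.
Move 2 does nothing if all the words have been used.
Thus an advice string has at most $\varepsilon N+O(1)$ bits, and every advice string produces a configuration.

\begin{lem}\label{lem:advice}
For every cut $x$ that agrees with the pinned signs, some advice string produces a configuration $v$ with $\Psi(v)\ge\Psi(x)-\varepsilon$.
\end{lem}
\begin{proof}
We claim that whenever $\Psi(v)<\Psi(x)-\varepsilon$, some Move $k$, with a suitable sample word if $k=2$, increases $\Psi$ by at least $A_k^2/(4K)$.
The lemma follows from this claim.
Indeed, $\Psi$ ranges over an interval of length less than $2$, so the target is reached after at most $L$ such moves, at most $J$ of which are Move 2.
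The remaining rounds do nothing.

If $\sum_i\|g_i\|\ge\varepsilon/6$, the Cauchy--Schwarz inequality gives
$\sum_i\|g_i\|^2/(2d_i)\ge(\varepsilon/6)^2/4=A_1$.
Move 1 then works by Lemma~\ref{lem:step}(a).
Otherwise Lemma~\ref{lem:step}(c) gives
\begin{equation}
 \ip a{Ta}_d\ge\varepsilon/2=32\gamma,\qquad\text{where }|a_i|\le2\text{ and }\|a\|_d^2\le8.
 \label{eq:curv}
\end{equation}
By Lemma~\ref{lem:step}(b), it now suffices to show that $\sum_{i,j}M_{ij}\ip{u_i}{u_j}\ge A_k$ for Move $k=2$ or $k=3$.
Let $e_i$ be the coordinate vectors of $\R^U$.
Let $\nu$ be the sum of their spectral measures, so that
$\int F\,d\nu=\sum_i\ip{e_i}{F(T)e_i}_d$ for every function $F$.
This is a positive measure on $[-2,2]$ of mass at most $2$.
Put
\[
 \tau:=\int p^2\,d\nu=\sum_i\|p(T)e_i\|_d^2.
\]

\emph{Case 1: $\tau>\gamma^2/(16q)$.}
Since $|p|\le\beta$ on $[-2,\gamma]$, we have $\lambda p(\lambda)^2\ge\gamma p(\lambda)^2-3\beta^2$ on $[-2,2]$.
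The vectors of Move 3 therefore satisfy
\[
 |p|_*^2\sum_{i,j}M_{ij}\ip{u_i}{u_j}
 =\sum_i\ip{p(T)e_i}{Tp(T)e_i}_d
 =\int\lambda\,p(\lambda)^2\,d\nu
 \ge\gamma\tau-6\beta^2\ge\frac{\gamma^3}{32q},
\]
as required.

\emph{Case 2: $\tau\le\gamma^2/(16q)$.}
Choose a uniformly random position independently in each group, and give it its sign in $x$ (dummy vertices have sign $+1$).
Then $\E[\xi]=x$ on $U$.
The covariance matrix of $\xi$ is at most $qI$, because different groups are independent and the second-moment matrix within a group is $qI$.
Hence $\E\|p(T)(\xi-x)\|_d^2\le q\tau$, and we can fix a sample word with
\[
 \|p(T)(\xi-x)\|_d\le\gamma/4.
\]
Let $s:=\varphi(T)a$ and $s_0:=p_0(T)a$.
Then $\|s\|_d\le3$ and $\|s-s_0\|_d\le\gamma/4$.
All entries of $s_0$ lie in $[-B,B]$, so clipping cannot increase the distance to $s_0$.
Since $\xi-\mu=(\xi-x)+a$, we obtain
\[
 \|f-s_0\|_d\le\|p(T)(\xi-x)\|_d+\|(p-p_0)(T)a\|_d\le\frac\gamma4+\frac\gamma2.
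\]
Thus $\|f-s\|_d\le\gamma$ and $\|f+s\|_d\le7$.
The inequality $\lambda\varphi(\lambda)^2\ge\lambda-2\gamma$ and \eqref{eq:curv} give $\ip s{Ts}_d\ge32\gamma-16\gamma$.
Therefore
\[
 f^\top Mf=\ip s{Ts}_d+\ip{f-s}{T(f+s)}_d\ge16\gamma-14\gamma=B^2A_2,
\]
which is the required bound for Move 2.
\end{proof}

\subsection{A Compressed Objective Function}
For $R\in(0,1)$ put
\[
 \alpha_\kappa(R):=R^2\kappa_0+2R(1-R)\kappa_1+(1-R)^2\kappa_2.
\]
For the two triples in \eqref{eq:kappa}, the values of $\alpha_\kappa(1/r)$ are the two expressions in \eqref{eq:aloc}.

\begin{prop}\label{prop:F}
Fix a rational $R\in(0,1)$, $\varepsilon\in(0,\frac12)$, and $\kappa$.
From $G$ one can compute in polynomial time a function $F(z)=\sum_eF_e(z)$ of at most $(R+2\varepsilon)N+O(1)$ bits with the following properties.
\begin{enumerate}
 \item[(a)] There are $O(N)$ terms $F_e$, each depends on $O(1)$ bits, and $\sum_e\max_z|F_e(z)|\le2\,\OPT$.
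 \item[(b)] From any $z$ one can sample in polynomial time a cut $y$ with $\E[\cut_G(y)]\ge F(z)$.
 \item[(c)] $\max_zF(z)\ge(\alpha_\kappa(R)-5\varepsilon)\,\OPT$.
\end{enumerate}
The implied constants depend only on $R$ and $\varepsilon$.
\end{prop}
\begin{proof}
Let $G'$ be given by Theorem~\ref{thm:bss}, with weights $w'_e$ of total $W'$.
Since $G'$ has a cut of weight at least $W'/2$, we have $W'\le2\,\OPT$.
For a suitable constant $\Delta$, at most $\varepsilon N$ vertices have more than $\Delta$ neighbors in $G'$.
Call these vertices \emph{heavy} and the others \emph{light}.
Properly color the subgraph induced by the light vertices with $\Delta+1$ colors.
Write $R=k_0/m_0$, and divide each color class into lists of length $m_0$, padding the last list.

The string $z$ has four parts:
one sign for each heavy vertex;
one shift in $\mathbb Z_{m_0}$ for each color, stored in binary and read modulo $m_0$;
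$k_0$ signs for each list;
and an advice string.
Its length is at most $\varepsilon N+RN+\varepsilon N+O(1)$.

Given $z$, pin the heavy vertices to their signs.
In each list, pin the $k_0$ cyclically consecutive positions that start at the shift of its color, using the signs of that list.
Run the procedure of Section~\ref{sec:local} on $G'$ with weights $w'_e/W'$, and call the result $v(z)$.
For each edge $e$ of $G'$ define
\[
 F_e(z):=w'_e\,\kappa_e\,\psi(\chi_e(v(z))),\qquad\text{so that}\quad F(z)=W'\,\Psi(v(z)).
\]

(a) We have $|F_e|\le w'_e$.
Whether a vertex is pinned, and to which sign, depends on $O(1)$ bits in fixed positions of $z$.
Row $j$ of $T$ and the vector $g_j$ depend only on $j$ and its neighbors.
Hence a given move updates a free vertex $i$ using only the vertices reached from $i$ by paths of length at most $\deg p+1$ on which every vertex but the last is light.
From these vertices it needs their status, their current vectors, and the sample bits of their groups.
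There are $O(1)$ such vertices, and there are $L=O(1)$ rounds, whose moves are specified by $O(1)$ bits.
By induction on the rounds, $v_i(z)$ depends on a set of $O(1)$ bits that can be read off from $G'$.
The same then holds for $F_e$, and its table of values can be computed by enumeration.

(b) Apply Lemma~\ref{lem:round} to $v(z)$, and use $\psi\le\psi_0$ and $\cut_{G'}\le\cut_G$.

(c) Let $x$ be an optimal cut of $G$, and choose the shifts independently and uniformly.
Each light vertex is pinned with probability $R$.
Two adjacent light vertices are pinned independently, because their colors differ.
Heavy vertices are always pinned and $\kappa_0\ge\kappa_1\ge\kappa_2$, so $\E[\kappa_e]\ge\alpha_\kappa(R)$ for every edge.
Fix shifts for which
\[
 \sum_{e\text{ cut by }x}w'_e\kappa_e\ge\alpha_\kappa(R)\,\cut_{G'}(x)\ge(\alpha_\kappa(R)-\varepsilon)\,\OPT.
\]
Take the pinned signs from $x$ and the advice string from Lemma~\ref{lem:advice}.
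Replacing $\psi_0$ by $\psi$ loses at most $\varepsilon W'$, and Lemma~\ref{lem:advice} loses at most another $\varepsilon W'$.
Since $W'\le2\,\OPT$, this proves (c).
\end{proof}

As is customary for vector rounding, we have treated real arithmetic as exact.
Each $F_e/w'_e$ is obtained from the ratios $w_{ij}/d_i$ by a bounded number of Lipschitz operations.
Finite precision therefore costs only an arbitrarily small multiple of $\OPT$, which the strict inequality in Theorem~\ref{thm:main} absorbs.

\subsection{A $3$-Local Hamiltonian with Few Ancillas}
Reducing the locality of $F$ term by term would spend at least one ancilla per term and destroy the compression.
Instead, we let $Q^2$ terms share $O(Q)$ ancillas, which point to the terms in superposition.
We use the following form of the projection lemma of~\cite{kkr}.

\begin{lem}\label{lem:proj}
Let $A$ be Hermitian.
Let $P$ be positive semidefinite, with nonzero kernel and with all nonzero eigenvalues at least $g>0$.
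Let $m$ be the maximum of $\langle\phi|A|\phi\rangle$ over unit vectors $\phi\in\ker P$.
If $\delta>0$ and $\Lambda g\ge2\|A\|+\|A\|^2/\delta$, then $m\le\lmax(A-\Lambda P)\le m+\delta$.
\end{lem}
\begin{proof}
The lower bound is attained in $\ker P$.
If the component of a unit vector orthogonal to $\ker P$ has norm $s$, then its expectation is at most
\[
 m(1-s^2)+2\|A\|s+(\|A\|-\Lambda g)s^2\le m+2\|A\|s-\|A\|^2s^2/\delta\le m+\delta.
\]
\end{proof}

We store $z$ in \emph{data qubits} and identify each bit with the eigenvalue $\pm1$ of the Pauli operator $Z$.

\begin{lem}\label{lem:gadget}
Fix integers $k,Q\ge2$ and $\varepsilon>0$.
Let $f(z)$ be a sum of $Q^2$ functions that each depend on at most $k$ bits, and let $w$ be the sum of their maximum absolute values.
There is a $3$-local Hamiltonian $\Gamma=\sum_z|z\rangle\langle z|\otimes\Gamma(z)$ on the data qubits and at most $(2^k+2)Q$ ancillas such that
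\[
 |\lmax(\Gamma(z))-f(z)|\le\varepsilon w\qquad\text{for all }z.
\]
It has $O(1)$ terms, each of norm $O(w)$, with constants depending only on $k,Q,\varepsilon$.
\end{lem}
\begin{proof}
By scaling, assume $w=1$ (if $w=0$, take $\Gamma=0$).
Index the functions by $(a,j)\in[Q]^2$ and write them as $f_{aj}(z_{i(a,j,1)},\dots,z_{i(a,j,k)})$, adding unused arguments if necessary.
Introduce a \emph{row} ancilla for each $a\in[Q]$, and a \emph{column} ancilla for each $s\in\{0\}\cup([Q]\times\{\pm1\}^k)$.
On each ancilla let $n=|1\rangle\langle1|$, $\sigma^+=|1\rangle\langle0|$, and $\sigma^-=|0\rangle\langle1|$.
Define
\begin{align*}
 P&:=\Big(\sum_an_a-I\Big)^2+\Big(\sum_sn_s-I\Big)^2+\sum_{a,j,b}n_a\,n_{(j,b)}\sum_{l=1}^k\frac{I-b_lZ_{i(a,j,l)}}2,\\
 S&:=n_0\sum_{a\ne a'}\sigma_a^+\sigma_{a'}^-+\sum_{s\ne0}\left(\sigma_s^+\sigma_0^-+\sigma_0^+\sigma_s^-\right).
\end{align*}
Both operators are $3$-local.

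For fixed $z$, the operator $P(z)$ is diagonal with nonnegative integer entries.
A basis state lies in its kernel exactly when one row $a$ and one column $s$ are occupied, and either $s=0$, or $s=(j,b)$ where $b$ lists the true arguments of $f_{aj}$.
Denote these states by $|a,0\rangle$ and $|a,j\rangle$.
In this basis, the compression of $S$ to the kernel is the adjacency matrix $S_*$ of the following graph.
The vertices $(a,0)$ form a clique, and each of them has $Q$ pendant leaves $(a,j)$.

This graph is connected and does not depend on $z$.
Its largest eigenvalue $\lambda_*$ is therefore simple, with a positive unit eigenvector $\phi_*$.
By symmetry, $\phi_*$ has the same squared amplitude $\pi_*>0$ on every leaf.
Put
\[
 \Phi:=\frac1{\pi_*}\sum_{a,j,b}f_{aj}(b)\,n_a\,n_{(j,b)},\qquad
 \Gamma:=\Phi+\Lambda_1(S-\lambda_*I)-\Lambda_2P.
\]
The compression $\Phi_z$ of $\Phi$ to $\ker P(z)$ satisfies $\langle\phi_*|\Phi_z|\phi_*\rangle=f(z)$.
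Apply Lemma~\ref{lem:proj} with the penalty $\lambda_*I-S_*$.
For large $\Lambda_1$, the top eigenvalue of $\Phi_z+\Lambda_1(S_*-\lambda_*I)$ is within $\varepsilon/2$ of $f(z)$.
Apply the lemma again, now with the penalty $P(z)$.
For large $\Lambda_2$, the value $\lmax(\Gamma(z))$ is within $\varepsilon/2$ of that eigenvalue.
Since $\|\Phi\|\le2^k/\pi_*$, both $\Lambda_1$ and $\Lambda_2$ can be chosen in terms of $k,Q,\varepsilon$ alone.
\end{proof}

\subsection{Proof of the Approximation Ratio}
The rounding algorithm measures the data qubits in the computational basis, computes $v(z)$ from the outcome $z$, and applies Lemma~\ref{lem:round}.

\begin{thm}\label{thm:main}
For every $r>1$ and $0<\alpha<\alpha_{\mathrm{loc}}(r)$, there is a quantum relaxation for weighted MaxCut with compression ratio $r$ and approximation ratio $\alpha$.
Its Hamiltonian $H$ is $3$-local and has $O(N)$ terms whose norms sum to $O(W)$.
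Moreover, for every state $\rho$ the rounding satisfies
\[
 \E[\cut_G(y)]\ge\alpha\,\Tr[H\rho].
\]
In particular, every ratio below $59/60$ is achieved at $r=3/2$, and a ratio above $\agw$ is achieved at every $r$.
\end{thm}
\begin{proof}
By continuity, we can choose $\kappa$, a rational $R$, and $\varepsilon$ such that
\[
 R+3\varepsilon<1/r,\qquad\alpha_\kappa(R)-9\varepsilon\ge\alpha.
\]
Take $F$ from Proposition~\ref{prop:F}.
It has at most $cN$ terms that each depend on at most $k$ bits, where $c$ and $k$ are constants.
Put $W_F:=\sum_e\max_z|F_e(z)|\le2\,\OPT$.
Choose a constant $Q\ge\max\{2,\,c(2^k+2)/\varepsilon\}$, and divide the terms into batches of $Q^2$, padding the last batch with zeros.
Apply Lemma~\ref{lem:gadget} to each batch with its own ancillas, and call the resulting Hamiltonians $\Gamma_1,\Gamma_2,\dots$.
They use at most $\varepsilon N+O(1)$ ancillas altogether.
The total number of qubits is at most $(R+3\varepsilon)N+O(1)$, which is at most $N/r$ for large $N$.
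Define
\[
 H:=\frac1\alpha\Big(\sum_l\Gamma_l-\varepsilon W_FI\Big)=\sum_z|z\rangle\langle z|\otimes H(z).
\]
The claims on the locality, the number of terms, and their norms follow from Lemma~\ref{lem:gadget}.

For fixed $z$, the operators $\Gamma_l(z)$ act on disjoint ancillas, so their top eigenvalues add.
Hence
\begin{equation}
 F(z)-2\varepsilon W_F\le\alpha\,\lmax(H(z))\le F(z).
 \label{eq:sandwich}
\end{equation}
The left inequality and Proposition~\ref{prop:F}(c) give
\[
 \alpha\,\lmax(H)\ge(\alpha_\kappa(R)-9\varepsilon)\,\OPT\ge\alpha\,\OPT,
\]
which is condition (b) of Definition~\ref{def:relax}.
Now let $\rho$ be any state, and let $\Pr(z)$ be the distribution of the measurement outcome.
By Proposition~\ref{prop:F}(b), the right inequality in \eqref{eq:sandwich}, and the block form of $H$,
\[
 \E[\cut_G(y)]\ge\sum_z\Pr(z)F(z)\ge\alpha\sum_z\Pr(z)\lmax(H(z))\ge\alpha\,\Tr[H\rho].
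\]
This implies condition (c).
Finally, $1-0.15/9=59/60$.
\end{proof}

\begin{remark}\label{rem:elementary}\upshape
Choosing the $y_i$ independently with means $\mu_i$ proves Lemma~\ref{lem:round} for $\kappa=(1,1,\frac12)$, because
$1-\mu_i\mu_j\ge1-(\mu_i+\mu_j)^2/4\ge1-|\mu_i+\mu_j|/2$.
The rest of the proof is unchanged.
Without Theorem~\ref{thm:rt}, we thus still obtain every ratio below $1-\frac12(1-1/r)^2$, which is $17/18$ at $r=3/2$.
\end{remark}

\subsection{The Optimal Trade-off for a Fixed Measurement}
The QRAC relaxations of~\cite{fuller,trwi} have two further features that Theorem~\ref{thm:main} does not keep.
Every cut has a product of code states whose energy is exactly its value, and the rounding is a fixed measurement on each block.
We now find the best ratio available with these features.
The code below is a random covering code, in the spirit of~\cite{antv}, with a small correction that makes its first two moments exact.

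\begin{lem}\label{lem:code}
Fix $\theta\in(0,\frac12)$.
For every large $m$, there are an integer $n\le(1-h(\theta))m+O(\log m)$, a number $\eta=1-2\theta+O(1/m)$, and words $c^s\in\{\pm1\}^m$ indexed by $s\in\{0,1\}^n$ with the following property.
For every $x\in\{\pm1\}^m$, some distribution $\nu_x$ of the index $s$ satisfies
\[
 \E[c^s_i]=\eta\,x_i\quad\text{for all }i,\qquad
 \E[c^s_ic^s_j]=\eta^2x_ix_j\quad\text{for all }i\ne j.
\]
\end{lem}
\begin{proof}
Let $t:=\lfloor\theta m\rfloor$ and $\eta_0:=1-2t/m$.
If $y$ is uniform on the Hamming sphere of radius $t$ about $x$, then $\sum_ix_iy_i=m\eta_0$.
By symmetry,
\[
 \E[y_i]=\eta_0x_i,\qquad\E[y_iy_j]=\zeta x_ix_j,\qquad\zeta:=\frac{m\eta_0^2-1}{m-1}.
\]
Put $\omega:=(1-\eta_0^2)/((m-1)\eta_0^2)=\Theta(1/m)$ and $\eta:=(1-\omega)\eta_0$.
Then $\zeta=(1-\omega)\eta_0^2$, and so $(1-\omega)\zeta=\eta^2$.
It therefore suffices to realize $1-\omega$ times the sphere average of each monomial $y_S=\prod_{i\in S}y_i$ with $|S|\in\{1,2\}$.
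There are at most $m^2$ such monomials.

Draw $\lceil2m^82^m/\binom mt\rceil$ independent uniform words.
For fixed $x$, at least $m^8$ of them lie on the sphere, except with probability at most $e^{-m^8/4}$.
Conditioned on which draws lie on the sphere, those draws are independent and uniform on it.
Let $e_S$ be the sphere average of $y_S$ minus its average over those draws.
By Hoeffding's inequality, $|e_S|\le\omega/m^2$ except with probability $2\exp(-m^4\omega^2/2)=e^{-\Omega(m^2)}$.
A union bound gives one list of words for which these statements hold for all $x$ and $S$.

Append a list $\mathcal B$ of at most $(2m)^4$ words whose uniform distribution has $4$-wise independent unbiased coordinates.
For example, evaluate all polynomials of degree at most three over the field of size $2^{\lceil\log_2m\rceil}$ at $m$ points, and keep one bit of each value.
The constant function and the monomials $y_S$ are orthonormal on $\mathcal B$.
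Since $\sum_S|e_S|\le\omega$, the function
\[
 1+\frac{1-\omega}\omega\sum_Se_Sy_S
\]
is a probability density with respect to the uniform distribution on $\mathcal B$.
Under this density, $y_S$ has mean $(1-\omega)e_S/\omega$.
Let $\nu_x$ use this density with probability $\omega$, and otherwise choose uniformly among the draws on the sphere.
The errors $e_S$ cancel, and the moments are as required.
Finally, pad the list to a power of two.
The bound on $n$ follows from $\log_2\binom mt=mh(\theta)-O(\log m)$.
\end{proof}

Define
\[
 |\phi_x\rangle:=\sum_s\sqrt{\nu_x(s)}\,|s\rangle,\qquad D_i:=\sum_sc^s_i\,|s\rangle\langle s|.
\]
These states and observables form an $(m,n)$-QRAC with success probability $(1+\eta)/2$.
Divide $V$ arbitrarily into blocks of $m$ vertices, padding the last block, and give each block $n$ qubits.
Writing $D_i$ for the observable of vertex $i$ on its block, set
\begin{equation}
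 H_{\mathrm{fix}}:=\frac12\sum_{ij\in E}w_{ij}\left(I-\eta^{-2}D_iD_j\right).
 \label{eq:Hfix}
\end{equation}
The rounding measures every block in the computational basis and outputs $c^s$ on outcome $s$.

\begin{thm}\label{thm:fix}
For every $r>1$ and $\alpha<\alpha_{\mathrm{fix}}(r)$, there is a code of constant size for which \eqref{eq:Hfix} is a quantum relaxation with compression ratio $r$ and approximation ratio $\alpha$ on all weighted graphs.
For every cut $x$, the product of its code states has energy exactly $\cut_G(x)$.
\end{thm}
\begin{proof}
Take $\theta$ slightly larger than $\theta_r$, and then $m$ so large that $n/m<1/r$ and $(1+\eta^2)/2\ge\alpha$.
The number of qubits is $n\lceil N/m\rceil$, which is at most $N/r$ for large $N$.
In the product of the code states of $x$, the operator $D_iD_j$ has expectation $\eta^2x_ix_j$.
This follows from the first identity of Lemma~\ref{lem:code} if $i$ and $j$ lie in different blocks, and from the second if they share a block.
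So the energy is $\cut_G(x)$, and $\lmax(H_{\mathrm{fix}})\ge\OPT$.

For any state $\rho$, the rounding has $\E[y_iy_j]=\Tr[D_iD_j\rho]$.
If $\Tr[H_{\mathrm{fix}}\rho]\ge\OPT$, the concluding calculation of~\cite{fuller,trwi} gives
\[
 \E[\cut_G(y)]=(1-\eta^2)\frac W2+\eta^2\,\Tr[H_{\mathrm{fix}}\rho]\ge\frac{1+\eta^2}2\,\OPT.
\]
\end{proof}

The next theorem shows that no other code, Hamiltonian, or fixed measurement does better.
It allows joint measurements on all qubits.
It also covers schemes that are promised a given partition into independent sets, and any randomness of the rounding can be absorbed into the POVM.
The proof uses the dimension-counting argument of Nayak~\cite{nayak}.

\begin{thm}\label{thm:converse}
Fix $r>1$ and $\alpha>\alpha_{\mathrm{fix}}(r)$.
For each $N$, fix a partition of $V$ into parts of maximum size $o(N)$, and a POVM $\{M_y\}_{y\in\{\pm1\}^V}$ on at most $N/r$ qubits.
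Assign an arbitrary state $\rho_G$ to each graph $G$.
For all large $N$, there is an unweighted graph $G$ with no edge inside a part such that measuring $\rho_G$ gives
\[
 \Pr[\cut_G(y)\ge\alpha\,\OPT]\le2^{-\Omega(N)}.
\]
\end{thm}
\begin{proof}
Choose $\theta\in(0,\theta_r)$ such that $\eta:=1-2\theta$ satisfies $(1+\eta^2)/2<\alpha$.
For $x\in\{\pm1\}^V$, let $G_x$ join $i$ and $j$ whenever $x_i\ne x_j$ and they lie in different parts.
For each $y$, at most $2\cdot2^{Nh(\theta)}$ strings $x$ satisfy $|\ip xy|\ge\eta N$.
Draw $x$ uniformly and measure $\rho_{G_x}$.
Since $\Tr[M_y\rho]\le\Tr[M_y]$ and $\sum_y\Tr[M_y]\le2^{N/r}$,
\[
 \Pr\big[|\ip xy|\ge\eta N\big]\le2^{-N}\cdot2^{N/r}\cdot2\cdot2^{Nh(\theta)}=2\cdot2^{-N(h(\theta_r)-h(\theta))}.
\]
The strings with $|\sum_ix_i|\le1$ make up at least a $1/(N+1)$ fraction of all strings.
Hence for one such $x$, the event $|\ip xy|\ge\eta N$ has probability $2^{-\Omega(N)}$.
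The graph $G_x$ is bipartite and has $\OPT=(1-o(1))N^2/4$.
On the other hand,
\[
 \cut_{G_x}(y)\le\frac18\sum_{i,j\in V}(1-x_ix_j)(1-y_iy_j)
 =\frac{N^2-(\sum_ix_i)^2-(\sum_iy_i)^2+\ip xy^2}8.
\]
When $|\ip xy|<\eta N$, this is at most $(1+\eta^2)N^2/8$, which is less than $\alpha\,\OPT$ for large $N$.
\end{proof}

Because the probability is exponentially small, taking the best of polynomially many shots does not improve on $\alpha_{\mathrm{fix}}(r)$.

Since $h(\theta)>2\theta$ on $(0,\frac12)$, we have $1-2\theta_r>1/r$.
Thus $\alpha_{\mathrm{fix}}(r)>\frac12(1+r^{-2})$ for every $r>1$, and the formula of~\cite[Conjecture 14]{trwi} is not the true trade-off.
It also differs in order of magnitude: expanding $h$ about $1/2$ gives $\alpha_{\mathrm{fix}}(r)=\frac12+\frac{\ln2}r+O(r^{-2})$ as $r\to\infty$.
Table~\ref{tab:ratios} compares the bounds.

\begin{table}[tb]
 \centering
 \caption{Approximation ratios for MaxCut, truncated to three decimals, given a state of energy at least $\OPT$. In the last two rows the compression holds for all sufficiently large graphs.}
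 \medskip
 \begin{tabular}{|l||c|c|c|}
  \hline
  Relaxation & $r=1.5$ & $r=2$ & $r=3$\\ \hline
  Fuller et al.~\cite{fuller} & -- & $0.625$ & $0.555$\\ \hline
  Teramoto et al.~\cite{trwi} & $0.722$ & -- & --\\ \hline
  Fixed measurement, optimal (Theorems~\ref{thm:fix} and~\ref{thm:converse}) & $0.884$ & $0.804$ & $0.712$\\ \hline
  $3$-local, graph-dependent rounding (Theorem~\ref{thm:main}) & $0.983$ & $0.962$ & $0.933$\\ \hline
 \end{tabular}
 \label{tab:ratios}
\end{table}

\section{Conclusions}
\subsection{Summary of Results}
At compression ratio $1.5$, we raised the approximation ratio of quantum relaxations from $13/18$ to any value below $59/60$, using a $3$-local Hamiltonian on arbitrary weighted graphs.
The same construction exceeds the Goemans--Williamson ratio at every constant compression ratio.
For rounding by a fixed measurement, we showed that the optimal trade-off is $\alpha_{\mathrm{fix}}(r)$.
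The observables that approach it commute, so noncommuting codes offer no asymptotic advantage in that setting.

\subsection{Future Directions}
\subsubsection{Locality and Constants}
The constants in Theorem~\ref{thm:main}, including the size at which compression begins, are far too large for present devices.
It would be useful to find small constructions with comparable ratios.
We also do not know whether the theorem holds for $2$-local Hamiltonians.

\subsubsection{Limits of Graph-Dependent Rounding}
We do not claim that $\alpha_{\mathrm{loc}}(r)$ is optimal.
A relaxation on $N/r$ qubits can be diagonalized in time $2^{O(N/r)}$, so its best ratio is tied to the approximability of MaxCut in exponential time.
A concrete question is whether the advantage over $\agw$ can be raised from order $r^{-2}$ to order $r^{-1}$.

\subsubsection{Preparing the Relaxed State}
Approximating MaxCut beyond $16/17$ is NP-hard~\cite{hastad}.
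Hence our relaxed states at $r=1.5$, like those of Fuller et al.\ (see~\cite{hadfield2}), cannot be prepared efficiently on all instances unless $\mathrm{NP}\subseteq\mathrm{BQP}$.
The inequality in Theorem~\ref{thm:main} holds at every energy, however.
At $r=1.5$ and $\alpha=0.983$, a state of energy $0.894\,\OPT$ already yields a ratio above $\agw$.
It remains to identify families of graphs on which such states can be prepared.

\begin{thebibliography}{99}
\bibitem{antv} A.~Ambainis, A.~Nayak, A.~Ta-Shma, and U.~Vazirani. Dense quantum coding and quantum finite automata. \emph{Journal of the ACM}, 49(4):496--511, 2002.
\bibitem{bss} J.~Batson, D.~A. Spielman, and N.~Srivastava. Twice-Ramanujan sparsifiers. \emph{SIAM Journal on Computing}, 41(6):1704--1721, 2012.
\bibitem{bm} S.~Burer and R.~D.~C. Monteiro. A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization. \emph{Mathematical Programming}, 95(2):329--357, 2003.
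\bibitem{chls} N.-H. Chia, A.~Hasegawa, F.~Le~Gall, and Y.-C. Shen. Fine-grained complexity for quantum problems from size-preserving circuit-to-Hamiltonian constructions. arXiv:2602.14379, 2026.
\bibitem{cdglp} V.~Cohen-Addad, T.~d'Orsi, A.~Gupta, E.~Lee, and D.~Panigrahi. Max-Cut with $\epsilon$-accurate predictions. arXiv:2402.18263, 2024.
\bibitem{fm} Z.~Fan and A.~Montanari. How well do local algorithms solve semidefinite programs? arXiv:1610.05350, 2016.
\bibitem{fuller} B.~Fuller, C.~Hadfield, J.~R. Glick, T.~Imamichi, T.~Itoko, et~al. Approximate solutions of combinatorial problems via quantum relaxations. arXiv:2111.03167, 2021.
\bibitem{gw} M.~X. Goemans and D.~P. Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. \emph{Journal of the ACM}, 42(6):1115--1145, 1995.
\bibitem{hadfield1} S.~Hadfield. No free compression in quantum relaxations for optimization. arXiv:2608.25151, 2026.
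\bibitem{hadfield2} S.~Hadfield. Complexity barriers to state preparation in quantum approximate optimization. arXiv:2609.31520, 2026.
\bibitem{hastad} J.~H{\aa}stad. Some optimal inapproximability results. \emph{Journal of the ACM}, 48(4):798--859, 2001.
\bibitem{kkr} J.~Kempe, A.~Kitaev, and O.~Regev. The complexity of the local Hamiltonian problem. \emph{SIAM Journal on Computing}, 35(5):1070--1097, 2006.
\bibitem{kondo} R.~Kondo, Y.~Sato, H.~Yano, Y.~Maeda, K.~Ito, and N.~Yamamoto. Random access codes: Explicit constructions, optimality, and classical-quantum gaps. arXiv:2604.21274, 2026.
\bibitem{liu} K.~Liu. Readout locality and storage thresholds for the square-root bound in quantum random access codes. arXiv:2607.15617, 2026.
\bibitem{mmmo} S.~Mei, T.~Misiakiewicz, A.~Montanari, and R.~I. Oliveira. Solving SDPs for synchronization and MaxCut problems via the Grothendieck inequality. arXiv:1703.08729, 2017.
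\bibitem{nayak} A.~Nayak. Optimal lower bounds for quantum automata and random access codes. In \emph{Proceedings of FOCS}, pages 369--376, 1999.
\bibitem{rt} P.~Raghavendra and N.~Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In \emph{Proceedings of SODA}, 2012. arXiv:1110.1064.
\bibitem{suzuki} T.~Suzuki. Analytical construction of $(n,n-1)$ quantum random access codes saturating the conjectured bound. \emph{Physical Review A}, 114:012441, 2026.
\bibitem{tanjafar} S.~Tan and S.~A. Jafar. Optimal average success probabilities of binary $(n,n-1)$ and $(n,n-2)$ quantum random access codes. arXiv:2607.10414, 2026.
\bibitem{trwi} K.~Teramoto, R.~Raymond, E.~Wakakuwa, and H.~Imai. Quantum-relaxation based optimization algorithms: Theoretical extensions. arXiv:2302.09481, 2023.
\end{thebibliography}

\end{document}
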